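\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\MNS}{\textsc{MNS}}

\title{Optimal Dynamic Regret for Exp-Concave Losses\\ with a Dimension-Free Path Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamic regret over $n$ rounds with exp-concave losses in $\R^d$, where the movement of the comparator is measured by its $\ell_1$ total variation $C_n$. \citet{bw21} proved the bound $\tilde O(d^{3.5}(n^{1/3}C_n^{2/3}\vee 1))$ for an improper learner and smooth losses. Later work lowered the factor in front of $n^{1/3}C_n^{2/3}$ to $d^{1/3}\log^{4/3}n$. We remove this factor. For fixed Lipschitz and curvature parameters, a deterministic proper learner attains regret $O(n^{1/3}C_n^{2/3}+d\log n)$ on any compact convex domain, without smoothness and without knowing $C_n$. It runs in polynomial time given a projection routine. The term $d\log n$ can be exchanged for $1+n^{1/3}\|w_1\|_1^{2/3}$, where $w_1$ is the first comparator, and the dimension then disappears from the bound. A lower bound on boxes matches our guarantee up to an absolute constant. The same theorem gives the optimal dimension factor for every $\ell_p$ path length and every $\ell_q$ gradient bound.
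\end{abstract}

\section{Introduction}\label{sec:intro}

A learner and an adversary interact for $n\ge 2$ rounds. In round $t$ the learner picks $x_t\in\R^d$ and is then shown a loss $f_t$. The learner is \emph{proper} if its predictions stay in a given compact convex set $\cW\subset\R^d$. Its \emph{dynamic regret} \citep{zink03} against comparators $w_1,\dots,w_n\in\cW$, and the total variation of those comparators, are
\[
R_n(w_{1:n}):=\sum_{t=1}^n \big(f_t(x_t)-f_t(w_t)\big),\qquad C_n:=\sum_{t=2}^n\|w_t-w_{t-1}\|_1 .
\]
We want bounds that hold for all comparator sequences at once, so $C_n$ is not an input.

\citet{bw21} found the correct dependence on $n$ and $C_n$, up to logarithms, for exp-concave losses whose gradients are bounded in Euclidean norm. Their main theorem gives regret $\tilde O(d^{3.5}(n^{1/3}C_n^{2/3}\vee1))$, where $\tilde O$ hides powers of $\log n$. It needs smooth losses and lets the learner predict in a box larger than $\cW$. Both requirements have since been lifted, and the power of $d$ has been reduced several times. The best bound we know of is due to \citet{li26}:
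\begin{equation}\label{eq:li}
O\big(d^{1/3}n^{1/3}P_n^{2/3}\log^{4/3}n+d\log^2 n\big),\qquad P_n:=\sum_{t=2}^n\|w_t-w_{t-1}\|_2 .
\end{equation}
They also show that $d^{1/3}$ is necessary for the Euclidean path length $P_n$.

This does not settle the original problem, because $C_n$ can be anywhere between $P_n$ and $\sqrt d\,P_n$. Consider a regression model in which one coefficient changes at a time, possibly a different one in each round. Then $P_n=C_n$, and \eqref{eq:li} still pays $d^{1/3}$. We show that the path term is in fact $O(n^{1/3}C_n^{2/3})$, with no power of $d$ and no logarithm. Substituting $C_n\le\sqrt d\,P_n$ recovers the path term of \eqref{eq:li} without its logarithm. Our contributions are as follows.

\begin{itemize}
\item For $G$-Lipschitz losses with curvature parameter $\alpha$, we give a proper algorithm whose path term is an absolute constant times $(G^2nC_n^2/\alpha)^{1/3}$ (Theorem~\ref{thm:main}). The remaining term is the smaller of a $d\log n$ term and a term free of $d$. A variant has the same path term and uses $\tilde O(d^3)$ amortized operations per round (Proposition~\ref{prop:fast}).
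\item We prove lower bounds that determine the minimax regret on a box up to an absolute constant, over an explicit range of parameters. They also show that Theorem~\ref{thm:main} yields the optimal path term for every pair of an $\ell_p$ path length and an $\ell_q$ gradient bound (Corollary~\ref{cor:pq} and Proposition~\ref{prop:lb}).
\item The upper bounds follow from one inequality for quadratic surrogate losses, which needs no boundedness assumption (Theorem~\ref{thm:core}). The algorithm behind it is a Kalman filter that forgets each coordinate at the rate at which that coordinate is observed. The filter also bets on its own response to possible jumps of the comparator, and the winnings pay for further forgetting.
\end{itemize}

\section{Related Work}\label{sec:lit}

For convex losses the optimal dynamic regret is of order $\sqrt{n(1+P_n)}$ \citep{zlz18}. The faster rate of \citet{bw21} is obtained by running Follow-the-Leading-History (FLH) \citep{hs07} over copies of the Online Newton Step (ONS) \citep{hak07}. \citet{bw22} give a proper version for boxes, with factor $d^3$.

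For the Euclidean path length on general domains, \citet{zzs25} obtain the factor $d$ through mixability. \citet{wang26a} and \citet{wang26b} obtain $d^{2/3}$ by reductions to switching regret and to interval regret. \citet{li26} reach \eqref{eq:li} with Gaussian learners whose covariance is floored equally in all directions. For $\ell_1$ path length, bounded $\ell_1$ diameter and gradients bounded in $\ell_\infty$, \citet{zwzj26} obtain the factor $d$; our results show that the optimal factor there is $d^{1/3}$. All these bounds for curved losses are stated with logarithms on the path term. In the static problem, \citet{gy14} study regression on $\ell_1$ balls with features bounded in $\ell_\infty$.

Our algorithm uses several known ideas. Second-order learners with process noise were analyzed under drift by \citet{mvc15}. Propagating the response of a Kalman filter to a hypothetical jump, and enlarging the covariance when a test statistic crosses a threshold, is the detection method of \citet{wj76}. Chaining was used for online regression by \citet{rs14} and made algorithmic by \citet{gg15}, and \citet{zcp23} run one scalar learner for each element of a wavelet dictionary. Our betting potential is a Burkholder function in the sense of \citet{frs18}. We avoid a union bound by letting a few statistics reach their thresholds and treating those separately, which is modeled on the partial coloring method of \citet{lm15}.

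The treatment of constraints follows \citet{co18}. The analysis of the fast variant borrows two devices from \citet{li26}: controlling movement through the square root of a potential, and letting negative regret pay for restarts. What we add is the per-coordinate forgetting rule, the chaining of jump responses in each coordinate's own clock, and the accounting by which bets pay for covariance increases.

\section{Performance guarantees for quadratic surrogate losses}\label{sec:core}

We first solve an unconstrained game that contains the main difficulty. Proofs omitted from this section are in Appendix~\ref{app:core}. Let $\phi(r):=r-r^2/2$. Round $t$ goes as follows.
\begin{itemize}
\item The learner proposes $y_t\in\R^d$.
\item The adversary reveals $c_t,g_t\in\R^d$ with $g_t^\top(c_t-y_t)\le0$.
\item The learner's regret against $u_t\in\R^d$ is $\phi(r_t)$, where $r_t:=g_t^\top(c_t-u_t)$.
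\end{itemize}
One may think of $c_t=y_t$. In Section~\ref{sec:ec}, $c_t$ will be a projection of $y_t$.

\paragraph{The algorithm.} The \emph{Monitored Newton Step} $\MNS(\varepsilon,J)$ has a parameter $\varepsilon\in(0,1]$ and a depth $J\in\{1,2,\dots\}\cup\{\infty\}$. Finite depth is needed only for Proposition~\ref{prop:fast}. The algorithm keeps a mean $m_t$ and a covariance $\Sigma_t$, starting from $m_1=0$ and $\Sigma_1=I/\varepsilon$. Coordinate $i$ has the clock $\tau_{t,i}:=\sum_{s<t}g_{s,i}^2$.

The algorithm also keeps a growing collection of \emph{monitors}. A monitor has a direction $h\in\R^d$, a score $z$, a budget $E$ and a level $j\in\{0,1,\dots\}$. Its level at creation is called its \emph{rank}. Whenever it enters a level $j$, including at creation, we set $z=0$ and $E=4^{-j}$. Its threshold, potential and bet are
\[
b_j:=4\cdot2^{-j/4},\qquad \Psi:=\frac{(z^2+5E)^2}{b_j^4},\qquad \beta:=\frac{4z(z^2+5E)}{b_j^4}.
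\]
Each coordinate $i$ has a set $S_i$ of monitors, initially empty. A monitor removed from $S_i$ stays in the collection and continues to take part in Steps 2--4. Round $t$ has four steps.

\begin{enumerate}
\item \textbf{Create.} For each $i\in[d]$, let $k=0$ if $t=1$. Otherwise let $k$ be the least integer $k\ge0$ with
$\lfloor4^{k+1}\tau_{t,i}\rfloor>\lfloor4^{k+1}\tau_{t-1,i}\rfloor$, or $k=\infty$ if there is none. If $k<J$, do the following: remove from $S_i$ all monitors of rank at least $k$; create a monitor of rank $k$ with direction $e_i-\sum_{\ell\in S_i}h_\ell$; add it to $S_i$.
\item \textbf{Propose.} Output $y_t=m_t-\sum_\ell\beta_\ell h_\ell$, summing over all monitors. Receive $c_t,g_t$.
\item \textbf{Filter.} Let $\omega_t=g_t^\top\Sigma_tg_t$, $\bar g_t=g_t/(1+\omega_t)$ and $F_t=I-\Sigma_tg_t\bar g_t^\top$. Set
\begin{align*}
m_{t+1}&=m_t-\Sigma_t\bar g_t\big(1+g_t^\top(m_t-c_t)\big),\\
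\Sigma&=\Sigma_t-\Sigma_tg_t\bar g_t^\top\Sigma_t+Q_t,\qquad Q_t:=\operatorname{diag}\Big(\frac{g_{t,i}^2}{1+g_{t,i}^2}\Big)_{i\in[d]}.
\end{align*}
For each monitor compute the increment $\delta=\bar g_t^\top h$, and set $z\leftarrow z+\delta$, $E\leftarrow E-\delta^2$, $h\leftarrow F_th$.
\item \textbf{Raise alarms.} For each monitor with $|z|\ge b_j$, in any order, set $\Sigma\leftarrow\Sigma+3\cdot4^jhh^\top$ and move the monitor to level $j+1$. Finally set $\Sigma_{t+1}=\Sigma$.
\end{enumerate}

\begin{theorem}\label{thm:core}
Let $V:=\sum_{t=1}^n\|g_t\|_2^2$ and $\Gamma:=d\log\min\{1/\varepsilon,\;1+V/(d\varepsilon)\}$. For all $u_0,u_1,\dots,u_n\in\R^d$, $\MNS(\varepsilon,\infty)$ satisfies
\[
\sum_{t=1}^n\phi(r_t)\le\frac32V+325\sum_{t=1}^n\|u_t-u_{t-1}\|_1+\frac{\varepsilon\|u_0\|_2^2+\Gamma}{2}.
\]
\end{theorem}

For $\varepsilon=1$ and $u_0=0$ the last term is zero, so the bound involves neither $d$ nor $n$ explicitly.

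\subsection{Proof strategy for Theorem \ref{thm:core}}

Everything below holds for any depth $J$ unless stated otherwise. Write $A_t=\Sigma_t^{-1}$, $A_t^+=A_t+g_tg_t^\top$, $\|a\|_A^2=a^\top Aa$ and $\Delta_t=u_t-u_{t-1}$. Let $S_{t,i}$, $h_{\ell,t}$ and $\beta_{\ell,t}$ be the values after Step 1 of round $t$, and let $\delta_{\ell,t}=\bar g_t^\top h_{\ell,t}$. The remainder
\[
\rho_{t,i}:=e_i-\sum_{\ell\in S_{t,i}}h_{\ell,t}
\]
will turn out to be zero when $J=\infty$.

We compare the filter with an informed filter that is told each increment $\Delta_t$ and adds it to its mean. The mean update is affine, so the informed mean is $m_t+v_t$, where
\begin{equation}\label{eq:v}
v_1:=\Delta_1,\qquad v_{t+1}:=F_tv_t+\sum_{i=1}^d\Delta_{t+1,i}\,(e_i-\rho_{t+1,i}).
\end{equation}
Its squared errors before and after the update in round $t$ are
\[
U_t:=\|u_t-m_t-v_t\|_{A_t}^2,\qquad U_t^+:=\|u_t-m_{t+1}-F_tv_t\|_{A_t^+}^2 .
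\]
Put $a_t=g_t^\top(m_t+v_t-c_t)$. The least squares identity \eqref{eq:rls} of Appendix~\ref{app:prelim}, applied with $a=m_t+v_t$, $\eta=g_t^\top c_t-1$ and $w=u_t$, reads
\[
U_t+(1-r_t)^2=U_t^++\frac{(1+a_t)^2}{1+\omega_t}.
\]
Since $\phi(r)=\frac12-\frac12(1-r)^2$ and $(1+a_t)^2\ge1+2a_t$, we get
\[
\phi(r_t)\le\frac{U_t-U_t^+}{2}+\frac{\omega_t}{2(1+\omega_t)}+\bar g_t^\top(c_t-m_t)-\bar g_t^\top v_t .
\]
By the protocol and Step 2, $\bar g_t^\top(c_t-m_t)\le\bar g_t^\top(y_t-m_t)=-\sum_\ell\beta_{\ell,t}\delta_{\ell,t}$. Summing over $t$ gives
\begin{equation}\label{eq:dec}
\sum_{t=1}^n\phi(r_t)\le
\underbrace{\sum_{t}\frac{U_t-U_t^+}{2}}_{T_0}
+\underbrace{\sum_t\frac{\omega_t}{2(1+\omega_t)}}_{T_1}
+\underbrace{\Big(-\sum_{t,\ell}\beta_{\ell,t}\delta_{\ell,t}\Big)}_{T_2}
+\underbrace{\Big(-\sum_t\bar g_t^\top v_t\Big)}_{T_3}.
\end{equation}

The term $T_0$ telescopes. The term $T_1$ is the price of forgetting. The matrices $Q_t$ contribute at most $V/2$ to it, because the $d$ clocks add up to $V$, and each alarm contributes a constant.

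The term $T_3$ is linear in the $nd$ numbers $\Delta_{s,i}$, and we need every coefficient to be bounded by a constant. The coefficient of $\Delta_{s,i}$ is, up to sign, the sum of the future increments of the monitors in $S_{s,i}$. These monitors have distinct ranks, and the alarms confine each of them to a range that shrinks geometrically with its rank.

The adversary can cause many alarms. However, a score can reach its threshold only if the bets on it have won, and this makes $T_2$ negative enough to pay for the alarms.

\subsection{Regret Analysis}

Let $N$ be the total number of alarms, and read $2^{-\infty}$ as $0$.

\begin{lemma}[\textbf{invariants}]\label{lem:inv}
The following hold for every $t$.
\begin{enumerate}
\item[(a)] $A_{t+1}\preceq A_t^+$, and every diagonal entry of $A_t$ is at most $1$.
\item[(b)] Every monitor satisfies $h^\top\Sigma^{-1}h\le E\le4^{-j}$, with $\Sigma$ the current covariance, after Step 1, after Step 3 and after each alarm. In Step 3, $\delta^2$ is at most the budget held before that step.
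\item[(c)] $\|\rho_{t,i}\|_{A_t}\le2^{-J}$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\textbf{bounding $T_0$}]\label{lem:t0}
$U_1=\varepsilon\|u_0\|_2^2$ and $\sqrt{U_{t+1}}\le\sqrt{U_t^+}+2^{-J}\|\Delta_{t+1}\|_1$.
\end{lemma}

\begin{lemma}[\textbf{bounding $T_1$}]\label{lem:t1}
$T_1\le\frac12(\Gamma+V)+N\log2$.
\end{lemma}

\begin{lemma}[\textbf{bounding $T_2$}]\label{lem:t2}
$T_2\le V-\frac78N$.
\end{lemma}

\begin{lemma}[\textbf{bounding $T_3$}]\label{lem:t3}
$|T_3|\le325\sum_{t=1}^n\|\Delta_t\|_1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:core}]
Since $\log2<7/8$, inequality \eqref{eq:dec} and Lemmas \ref{lem:t1}--\ref{lem:t3} give, for every depth $J$,
\begin{equation}\label{eq:anyJ}
\sum_{t=1}^n\phi(r_t)\le T_0+\frac\Gamma2+\frac32V+325\sum_{t=1}^n\|\Delta_t\|_1 .
\end{equation}
For $J=\infty$, Lemma~\ref{lem:t0} gives $U_{t+1}\le U_t^+$. Hence $T_0\le U_1/2=\varepsilon\|u_0\|_2^2/2$.
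\end{proof}

\begin{remark}[Computation]\label{rem:cost}
We count exact arithmetic operations, and treat finding $k$ in Step 1 (the leading base-4 digit in which two numbers differ) as one operation. For finite $J$ this convention is not needed, since $J$ trials suffice. As $F_th=h-\delta\Sigma_tg_t$, a round costs $O(d^2)$, plus $O(d)$ per monitor, plus $O(d^2)$ per alarm. To count alarms, take $u_t\equiv0$ in \eqref{eq:dec}. Then $T_0\le0$, $T_1\le n/2$ and $T_3=0$, so $\frac78N\le V+n/2-\sum_t\phi(g_t^\top c_t)$. Thus $N=O(V+n)$ whenever $|g_t^\top c_t|\le1$ for all $t$.
\end{remark}

\section{Performance guarantees for exp-concave losses}\label{sec:ec}

We make the following assumptions. Proofs omitted from this section are in Appendix~\ref{app:ec}.
\begin{enumerate}
\item[A1] $\cW$ is compact and convex, $0\in\cW$, and $\|w\|_2\le D$ for all $w\in\cW$.
\item[A2] $\|\nabla f_t(x)\|_2\le G$ for all $x\in\cW$.
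\item[A3] $f_t(w)\ge f_t(x)+\nabla f_t(x)^\top(w-x)+\frac\alpha2\big(\nabla f_t(x)^\top(w-x)\big)^2$ for all $x,w\in\cW$.
\end{enumerate}
Here $\nabla f_t(x)$ may be a subgradient. A2 and A3 are the conditions EC-1 and EC-3 of \citet{bw21}, imposed only on $\cW$. Their conditions EC-2 and EC-4 are not needed. Their comparator set is the box $[-B,B]^d$, for which $D=B\sqrt d$.

\begin{example}\label{ex}
Suppose $e^{-\alpha_0f_t}$ is concave on $\cW$ and $|\nabla f_t(x)^\top(x-w)|\le M$ for $x,w\in\cW$. Then A3 holds with $\alpha=\frac12\min\{\alpha_0,1/M\}$. This is the argument of \citet{hak07}: combine the tangent inequality for the concave function $e^{-2\alpha f_t}$ with $\log(1+s)\le s-s^2/4$ on $(-1,1]$. For least squares, $f_t(w)=(Y_t-\xi_t^\top w)^2$ with residuals bounded by $Y$ on $\cW$, a direct expansion gives A3 with $\alpha=1/(2Y^2)$.
\end{example}

\begin{theorem}\label{thm:main}
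There are an absolute constant $c$ and a deterministic proper algorithm, with inputs $n,\alpha,G,D,\cW$, such that under A1--A3 every comparator sequence in $\cW$ satisfies
\[
R_n(w_{1:n})\le c\left(\frac{G^2nC_n^2}{\alpha}\right)^{1/3}
+c\min\left\{\frac d\alpha\log\Big(e+\frac{\alpha^2G^2D^2n}{d^2}\Big),\;\;\frac1\alpha+\left(\frac{G^2n\|w_1\|_1^2}{\alpha}\right)^{1/3}\right\}.
\]
In each round the algorithm makes $O(\log n)$ loss and gradient evaluations and $O(\log n)$ projection steps (Lemma~\ref{lem:proj}). Apart from these, it uses $O(n^2d^2\log n)$ operations in total.
\end{theorem}

The proof reduces the problem to Theorem~\ref{thm:core} by means of two lemmas.

\begin{lemma}[\textbf{consequences of curvature}]\label{lem:curv}
Under A3, for all $x,w\in\cW$,
\[
|f_t(x)-f_t(w)|\le\frac1{2\alpha},\qquad 1-\sqrt2\le\alpha\nabla f_t(x)^\top(x-w)\le1+\sqrt2 .
\]
Moreover, $e^{-\alpha f_t/2}$ is concave on $\cW$.
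\end{lemma}

\begin{lemma}[\textbf{projection step}]\label{lem:proj}
Given $y\in\R^d$, one can choose $x\in\cW$ before seeing $f_t$, and $\tilde g\in\R^d$ after seeing $\nabla f_t(x)$, so that for all $w\in\cW$
\[
\|\tilde g\|_2\le2G,\qquad \tilde g^\top(x-y)\le0,\qquad \nabla f_t(x)^\top(x-w)\le\tilde g^\top(x-w)\le6/\alpha .
\]
For a box this takes $O(d)$ operations. If $\alpha G\operatorname{diam}(\cW)\le3$, it takes one Euclidean projection. In general it takes one bilinear saddle point computation over two convex sets in $\R^d$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\gamma=\alpha G/3$. For $\lambda>0$ define a proper learner $\cA(\lambda,\varepsilon,J)$ as follows. It takes $y_t$ from $\MNS(\varepsilon,J)$, applies Lemma~\ref{lem:proj} to $y_t/\lambda$, and plays the resulting point $x_t$. It then returns $c_t=\lambda x_t$ and $g_t=\alpha\tilde g_t/(6\lambda)$ to \MNS. This obeys the protocol of Section~\ref{sec:core}, and $\|g_t\|_2\le\gamma/\lambda$.

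Put $u_t=\lambda w_t$ for $t\ge1$. Then $r_t=\frac\alpha6\tilde g_t^\top(x_t-w_t)$, which lies in $[-1,1]$ by Lemmas \ref{lem:curv} and \ref{lem:proj}. By A3, and because $\phi$ is increasing on $(-\infty,1]$,
\begin{equation}\label{eq:red}
\frac\alpha6\big(f_t(x_t)-f_t(w_t)\big)\le\phi\Big(\frac\alpha6\nabla f_t(x_t)^\top(x_t-w_t)\Big)\le\phi(r_t).
\end{equation}

We use two choices of $\varepsilon$.
\begin{itemize}
\item Take $\varepsilon=\varepsilon(\lambda):=\min\{1,d/(\lambda D)^2\}$ and $u_0=u_1$. Then $\sum_t\|\Delta_t\|_1=\lambda C_n$, and
\begin{equation}\label{eq:static}
\varepsilon\|u_0\|_2^2\le d,\qquad \Gamma\le d\log(1+n\gamma^2D^2/d^2).
\end{equation}
Indeed $\Gamma=0$ if $\varepsilon=1$, and otherwise $V/(d\varepsilon)\le n\gamma^2D^2/d^2$.
\item Take $\varepsilon=1$ and $u_0=0$. Then $\sum_t\|\Delta_t\|_1=\lambda(C_n+\|w_1\|_1)$ and $\varepsilon\|u_0\|_2^2+\Gamma=0$.
\end{itemize}

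For $0\le k\le\lceil\log_2n\rceil$ let $\lambda_k=\gamma\sqrt{n2^{-k}}$, so that $V\le2^k$. The final algorithm runs $\cA(\lambda_k,\varepsilon,\infty)$ for every $k$ and both choices of $\varepsilon$. It plays their exponentially weighted average, with learning rate $\alpha/2$ and prior weights proportional to $2^{-k}$. Since $e^{-\alpha f_t/2}$ is concave, its total loss exceeds that of a learner with prior weight $\pi$ by at most $\frac2\alpha\log(1/\pi)$ \citep[Section 3.3]{cbl06}. For index $k$ this is at most $\frac2\alpha(k+2)\log2\le4\cdot2^k/\alpha$.

Let $C=C_n$ for the first choice of $\varepsilon$ and $C=C_n+\|w_1\|_1$ for the second. Put $X=(n\gamma^2C^2)^{1/3}$. If $X>n$, Lemma~\ref{lem:curv} gives $R_n\le n/(2\alpha)\le X/\alpha$. Otherwise take the least $k\ge0$ with $2^k\ge X$. Then $2^k\le2X+1$ and $\lambda_kC=X^{3/2}2^{-k/2}\le X$. By \eqref{eq:red} and Theorem~\ref{thm:core},
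\[
R_n(w_{1:n})\le\frac6\alpha\left(\frac32(2X+1)+325X+\frac{\varepsilon\|u_0\|_2^2+\Gamma}2\right)+\frac4\alpha(2X+1).
\]
We have $X/\alpha\le(G^2nC^2/\alpha)^{1/3}$ and $(C_n+\|w_1\|_1)^{2/3}\le C_n^{2/3}+\|w_1\|_1^{2/3}$. The two choices of $\varepsilon$ therefore give the two entries of the minimum.

Each learner has at most $nd$ monitors. It raises $O(n)$ alarms by Remark~\ref{rem:cost}, which applies because $V\le2n$ and $g_t^\top c_t$ is the value of $r_t$ at $w_t=0\in\cW$. This gives the operation count.
\end{proof}

\begin{remark}[Two special cases]
Take least squares on the Euclidean unit ball, with $\|\xi_t\|_2\le1$ and $|Y_t|\le1$. Theorem~\ref{thm:main} gives regret $O(1+n^{1/3}(\|w_1\|_1+C_n)^{2/3})$ in every dimension, including $d\ge n$, where \eqref{eq:li} is vacuous. For the scalar TV-denoising problem of \citet{bw21}, with labels and predictions in $[-B,B]$, it gives $O(n^{1/3}C_n^{2/3}B^{4/3}+B^2\log n)$.
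\end{remark}

The cost per round in Theorem~\ref{thm:main} grows nearly linearly in $n$, as it does for FLH. Finite depth reduces this growth to a power of $\log n$ and keeps the path term.

\begin{proposition}[\textbf{Fast variant}]\label{prop:fast}
Let $\Lambda=\log(e+n+n\alpha^2G^2D^2)$. Under A1--A3, a deterministic proper algorithm guarantees, for every comparator sequence and an absolute constant $c$,
\[
R_n(w_{1:n})\le c\,(G^2nC_n^2/\alpha)^{1/3}+c\,d\Lambda/\alpha .
\]
It makes $O(\log n)$ evaluations and projection steps per round, and $O(nd^3\Lambda^4)$ other operations in total.
\end{proposition}

Other norms are handled by $\|a\|_1\le d^{1-1/p}\|a\|_p$ and $\|a\|_2\le d^{(1/2-1/q)_+}\|a\|_q$.

\begin{corollary}[\textbf{Extension to other norms}]\label{cor:pq}
Let $p,q\in[1,\infty]$ and $\theta:=d^{\,1-1/p+(1/2-1/q)_+}$. Replace A2 by $\|\nabla f_t(x)\|_q\le G$, and run either algorithm with gradient bound $d^{(1/2-1/q)_+}G$. Against comparators with $\sum_{t\ge2}\|w_t-w_{t-1}\|_p\le P$, the path term is at most $c\,(\theta^2G^2nP^2/\alpha)^{1/3}$.
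\end{corollary}

The dimension factor $\theta^{2/3}$ equals $d^{1/3}$ both for $(p,q)=(2,2)$ and for $(p,q)=(1,\infty)$. It is optimal for every pair.

\begin{proposition}[\textbf{Lower bound}]\label{prop:lb}
Let $\cW=[-B,B]^d$ and $s:=\alpha GB$. Assume $s\le1/2$ if $q\le2$, and $s\le1/(2d)$ if $q>2$. Fix any learner, possibly randomized or improper. In each case below there are losses satisfying A3 and $\|\nabla f_t\|_q\le G$ on $\cW$ for which the stated bound holds.
\begin{enumerate}
\item[(a)] Let $X:=(\alpha^2\theta^2G^2nP^2)^{1/3}$. If $2d\le X\le ns^2$, the expected regret against some comparator sequence of $\ell_p$ path length at most $P$ is at least $\frac1{100}(\theta^2G^2nP^2/\alpha)^{1/3}$.
\item[(b)] If $q=2$ and $ns^2\ge d$, the expected regret against some constant comparator is at least $c'\frac d\alpha\log(e+ns^2/d)$, where $c'>0$ is an absolute constant.
\end{enumerate}
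\end{proposition}

When $P>0$ and the other parameters are fixed, the condition in (a) holds for all large $n$.

\begin{corollary}[\textbf{Minimax regret on a box}]\label{cor:box}
Let $\cW=[-B,B]^d$, $\alpha GB\le1/2$, $n\alpha^2G^2B^2\ge d$ and $0\le C\le n\alpha^2G^2B^3$. Under A2 and A3, the minimax regret against comparators with $C_n\le C$ is within absolute constant factors of
\[
\left(\frac{G^2nC^2}{\alpha}\right)^{1/3}+\frac d\alpha\log\Big(e+\frac{n\alpha^2G^2B^2}{d}\Big).
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $D^2=dB^2$. For the lower bound use Proposition~\ref{prop:lb} with $(p,q)=(1,2)$ and $P=C$. The condition on $C$ says that $X\le ns^2$. If $X\ge2d$, take the larger of (a) and (b). If $X<2d$, (b) alone suffices.
\end{proof}

\begin{remark}
The condition $\alpha GB\le1/2$ loses only a constant factor in $G$, because Lemma~\ref{lem:curv} forces $\alpha B\|\nabla f_t\|_1\le\sqrt2$ on a box. The lower bound $\Omega(d^{1/3}n^{1/3}C_n^{2/3}B^{4/3})$ of \citet{bw21} is consistent with Theorem~\ref{thm:main}. It concerns the losses $\|Y_t-w\|_2^2$ on a box, for which $G$ and $1/\alpha$ themselves grow with $d$.
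\end{remark}

\section{Conclusion and further discussions}

For exp-concave losses with gradients bounded in Euclidean norm, $\ell_1$ movement of the comparator costs $(G^2nC_n^2/\alpha)^{1/3}$ up to an absolute constant, and a proper polynomial-time learner attains this. The optimal dimension factors for other $\ell_p$ and $\ell_q$ norms are exactly those given by comparing norms.

Our algorithm is not FLH with ONS experts, and we do not know whether that method has a dimension-free path term. We have not optimized the constants. The lower bound does not cover $C_n>n\alpha^2G^2B^3$, where its construction leaves the box. We also leave open whether the bound that is entirely free of $d$ can be attained at the computational cost of Proposition~\ref{prop:fast}.

\appendix

\section{Preliminaries}\label{app:prelim}

We use two standard facts. Let $\Sigma\succ0$, $A=\Sigma^{-1}$, $g\in\R^d$ and $\omega=g^\top\Sigma g$. For $a\in\R^d$ and $\eta\in\R$, put $a^+=a+\Sigma g\,(\eta-g^\top a)/(1+\omega)$. Then for all $w\in\R^d$,
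\begin{equation}\label{eq:rls}
\|w-a\|_A^2+(\eta-g^\top w)^2=\|w-a^+\|_{A+gg^\top}^2+\frac{(\eta-g^\top a)^2}{1+\omega}.
\end{equation}
Both sides are quadratics in $w$ with the same Hessian, the same minimizer $a^+$ and the same minimum.

Next, let $\Sigma'=\Sigma+\kappa hh^\top$ with $\kappa\ge0$. The Sherman--Morrison formula and the matrix determinant lemma give
\begin{equation}\label{eq:sm}
h^\top(\Sigma')^{-1}h=\frac{\|h\|_A^2}{1+\kappa\|h\|_A^2},\qquad \det\Sigma'=(1+\kappa\|h\|_A^2)\det\Sigma .
\end{equation}
The fraction is increasing in $\|h\|_A^2$.

\section{Proofs for Section \ref{sec:core}}\label{app:core}

Write $\Phi_{t,s}=F_{t-1}\cdots F_s$ for $s\le t$, with $\Phi_{s,s}=I$. Alarms do not change directions, so a monitor that exists in round $s$ satisfies $h_{\ell,t}=\Phi_{t,s}h_{\ell,s}$.

\begin{proof}[Proof of Lemma \ref{lem:inv}]
\textbf{Part (a).} By Sherman--Morrison, Step 3 sets $\Sigma=(A_t^+)^{-1}+Q_t$. Step 4 adds positive semidefinite matrices, so $A_{t+1}\preceq A_t^+$. The diagonal bound holds for $A_1=\varepsilon I$. If it holds for $A_t$, then $(A_t^+)_{ii}\le1+g_{t,i}^2$. Since $\Sigma_{t+1}\succeq(A_t^+)^{-1}+(Q_t)_{ii}e_ie_i^\top$, equation \eqref{eq:sm} gives
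\[
(A_{t+1})_{ii}\le\frac{1+g_{t,i}^2}{1+(Q_t)_{ii}(1+g_{t,i}^2)}=1 .
\]

\textbf{A clock inequality.} We claim that for $s\le t$,
\begin{equation}\label{eq:clock}
\|e_i-\Phi_{t,s}e_i\|_{A_t}^2+\sum_{t'=s}^{t-1}\big(\bar g_{t'}^\top\Phi_{t',s}e_i\big)^2\le\tau_{t,i}-\tau_{s,i}.
\end{equation}
Both sides vanish at $t=s$. For the step from $t$ to $t+1$, apply \eqref{eq:rls} with $a=e_i-\Phi_{t,s}e_i$, $\eta=g_{t,i}$ and $w=0$. Here $\eta-g_t^\top a=g_t^\top\Phi_{t,s}e_i$ and $a^+=e_i-\Phi_{t+1,s}e_i$. Therefore
\[
\|a^+\|_{A_t^+}^2+(1+\omega_t)\big(\bar g_t^\top\Phi_{t,s}e_i\big)^2=\|a\|_{A_t}^2+g_{t,i}^2,
\]
and $A_{t+1}\preceq A_t^+$ completes the induction.

\textbf{Part (b), at creation.} A new monitor of rank $0$ has direction $e_i$, and $\|e_i\|_{A_t}^2\le1$ by (a). Now let a monitor of rank $k\ge1$ be created for coordinate $i$ in round $t$. Let $s<t$ be the last round in which coordinate $i$ created a monitor of rank below $k$. Such a round exists because round $1$ qualifies. All members of $S_{s,i}$ have rank below $k$, and in round $s$ their directions sum to $e_i$.

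Monitors created for coordinate $i$ in rounds $s+1,\dots,t$ have rank at least $k$. After the removal in round $t$, the set $S_i$ therefore equals $S_{s,i}$, and the new direction is $e_i-\Phi_{t,s}e_i$. The integer $\lfloor4^k\tau_{t',i}\rfloor$ is constant for $t'\in[s,t]$, since an increase would have created a monitor of rank below $k$. Hence $\tau_{t,i}-\tau_{s,i}<4^{-k}$, and \eqref{eq:clock} gives the required bound.

\textbf{Part (b), afterwards.} Identity \eqref{eq:rls} with $a=h$, $\eta=0$ and $w=0$ gives
\[
0\le\|F_th\|_{A_t^+}^2=\|h\|_{A_t}^2-(1+\omega_t)\delta^2\le E-\delta^2 .
\]
Adding a positive semidefinite matrix to $\Sigma$ cannot increase $h^\top\Sigma^{-1}h$. So the invariant survives Step 3 and the alarms of other monitors. At the monitor's own alarm at level $j$, \eqref{eq:sm} bounds the new value of $h^\top\Sigma^{-1}h$ by $4^{-j}/(1+3)$, which is its new budget.

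\textbf{Part (c).} Let $s\le t$ be the last round in which coordinate $i$ created a monitor. Then $\rho_{t,i}=e_i-\Phi_{t,s}e_i$. For every integer $k$ with $1\le k\le J$, the value $\lfloor4^k\tau_{t',i}\rfloor$ is constant on $[s,t]$. Hence $\tau_{t,i}-\tau_{s,i}\le4^{-J}$, also when $J=\infty$, and \eqref{eq:clock} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:t0}]
We have $u_1-m_1-v_1=u_0$ and $A_1=\varepsilon I$. By \eqref{eq:v},
\[
u_{t+1}-m_{t+1}-v_{t+1}=(u_t-m_{t+1}-F_tv_t)+\sum_i\Delta_{t+1,i}\,\rho_{t+1,i}.
\]
Take the $A_{t+1}$-norm, and use the triangle inequality with Lemma~\ref{lem:inv}(a) and (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:t1}]
We follow $\log\det\Sigma^{-1}$ through round $t$. Passing from $A_t$ to $A_t^+$ raises it by $\log(1+\omega_t)$. Adding $Q_t$ to the covariance lowers it by
\[
\log\det\big(I+Q_t^{1/2}A_t^+Q_t^{1/2}\big)\le\sum_i(Q_t)_{ii}(A_t^+)_{ii}\le\|g_t\|_2^2,
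\]
where we used Lemma~\ref{lem:inv}(a). Each alarm lowers it by at most $\log4$, by \eqref{eq:sm} and Lemma~\ref{lem:inv}(b). Since $\omega/(1+\omega)\le\log(1+\omega)$,
\[
2T_1\le\log\frac{\det A_{n+1}}{\det A_1}+V+N\log4 .
\]
Lemma~\ref{lem:inv}(a) gives $\operatorname{tr}A_{n+1}\le\min\{d,\;d\varepsilon+V\}$. By the AM--GM inequality, the first term on the right is at most $d\log(\operatorname{tr}A_{n+1}/(d\varepsilon))\le\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:t2}]
Consider one monitor in Step 3, and let $Z=z^2+5E$ before the step. The new value is $Z'=Z+\delta(2z-4\delta)$. By Cauchy--Schwarz and $\delta^2\le E$,
\[
(2z-4\delta)^2\le\Big(4+\frac{16}5\Big)(z^2+5\delta^2)\le8Z .
\]
Therefore
\[
(Z')^2=Z^2+4Zz\delta-8Z\delta^2+\delta^2(2z-4\delta)^2\le Z^2+4Zz\delta .
\]
Dividing by $b_j^4$ shows that $-\beta\delta$ is at most the decrease of $\Psi$ in Step 3.

On entering level $j$ a monitor has $\Psi=\frac{25}{256}8^{-j}$. Just before an alarm it has $\Psi\ge1$, so an alarm lowers $\Psi$ by at least $1-\frac{25}{2048}$. For a monitor $\ell$ of rank $k$ with $N_\ell$ alarms and final potential $\Psi_\ell^{\rm end}\ge0$, telescoping gives
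\begin{equation}\label{eq:onemon}
-\sum_t\beta_{\ell,t}\delta_{\ell,t}\le\frac{25}{256}8^{-k}-\Psi^{\rm end}_\ell-\Big(1-\frac{25}{2048}\Big)N_\ell .
\end{equation}
We sum this over three kinds of monitors.

\emph{Created after round 1.} Each such monitor of rank $k$ for coordinate $i$ comes with an increase of $\lfloor4^{k+1}\tau_{t,i}\rfloor$, so there are at most $4^{k+1}\tau_{n+1,i}$ of them. Since $\sum_i\tau_{n+1,i}=V$, the first terms of \eqref{eq:onemon} add up to at most $\frac{25}{256}V\sum_{k\ge0}4^{k+1}8^{-k}=\frac{200}{256}V$. The other terms are at most $-\frac78N_\ell$.

\emph{Created in round 1, with $N_\ell\ge1$.} The right side of \eqref{eq:onemon} is at most $-(1-\frac{25}{2048}-\frac{25}{256})N_\ell\le-\frac78N_\ell$.

\emph{Created in round 1, with $N_\ell=0$.} Let $i$ be the monitor's coordinate. Its final budget is $E=1-\sum_t\delta_{\ell,t}^2$, and $\Psi_\ell^{\rm end}\ge\frac{25}{256}E^2$. Its direction in round $t$ is $\Phi_{t,1}e_i$, so \eqref{eq:clock} gives $1-E\le\tau_{n+1,i}$. The right side of \eqref{eq:onemon} is thus at most $\frac{25}{256}(1-E^2)\le\frac{50}{256}\tau_{n+1,i}$.

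Altogether $T_2\le\frac{250}{256}V-\frac78N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:t3}]
Since $\rho_{1,i}=0$, unrolling \eqref{eq:v} gives $v_t=\sum_{s\le t}\sum_i\Delta_{s,i}\sum_{\ell\in S_{s,i}}h_{\ell,t}$. Hence
\begin{equation}\label{eq:t3}
-T_3=\sum_{s=1}^n\sum_{i=1}^d\Delta_{s,i}\sum_{\ell\in S_{s,i}}\;\sum_{t=s}^n\delta_{\ell,t}.
\end{equation}
A monitor of rank $k$ passes through the levels $k,k+1,\dots$ and spends at most one run of consecutive rounds at each. During the run at level $j$, its score $z$ is the sum of the increments of that run so far. Before Step 3 we have $|z|<b_j$, and $|\delta|\le2^{-j}$ by Lemma~\ref{lem:inv}(b). So $|z|\le b_j+2^{-j}$ throughout the run.

It follows that the sum of the monitor's increments from its creation to any round is at most $\sum_{j\ge k}(b_j+2^{-j})$ in absolute value. The innermost sum in \eqref{eq:t3} is a difference of two such sums. The members of $S_{s,i}$ have distinct ranks by Step 1. The coefficient of $\Delta_{s,i}$ is therefore bounded in absolute value by
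\[
2\sum_{k\ge0}\sum_{j\ge k}\big(4\cdot2^{-j/4}+2^{-j}\big)=\frac{8}{(1-2^{-1/4})^2}+8<325 .\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:ec}}\label{app:ec}

\subsection{The reduction}

\begin{proof}[Proof of Lemma \ref{lem:curv}]
Let $a=\alpha\nabla f_t(x)^\top(x-w)$. A3 says that $\alpha(f_t(x)-f_t(w))\le\phi(a)$, and $\phi\le1/2$. Exchanging $x$ and $w$ gives the first claim. It follows that $\phi(a)\ge-1/2$, that is, $|a-1|\le\sqrt2$.

Since $s-s^2\le\log(1+s)$ for $s\ge-1/2$, we also have
$\frac\alpha2(f_t(x)-f_t(w))\le\frac a2-\frac{a^2}4\le\log(1+\frac a2)$. Equivalently,
\[
e^{-\alpha f_t(w)/2}\le e^{-\alpha f_t(x)/2}\Big(1+\frac\alpha2\nabla f_t(x)^\top(x-w)\Big).
\]
So at each $x\in\cW$ the function $e^{-\alpha f_t/2}$ has an affine upper bound that is tight at $x$. It is therefore concave.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
Let
\[
\cG=\{g\in\R^d:\ \|g\|_2\le G,\ \ \alpha g^\top(w-w')\le3\text{ for all }w,w'\in\cW\}.
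\]
This set is compact, convex and symmetric. By A2 and Lemma~\ref{lem:curv} it contains every gradient $\nabla f_t(x)$ with $x\in\cW$.

By the minimax theorem, $\nu^\top(y-x)$ has a saddle point $(x,\nu)$, where $x\in\cW$ minimizes and $\nu\in\cG$ maximizes. It does not depend on $f_t$. Put $\tilde g=\nabla f_t(x)+\nu$. Optimality of $x$ gives $\nu^\top(x-w)\ge0$ for all $w\in\cW$. Optimality of $\nu$, compared with $-\nabla f_t(x)\in\cG$, gives $\tilde g^\top(y-x)\ge0$. The other two inequalities hold because $\tilde g\in2\cG$.

If $\alpha G\operatorname{diam}(\cW)\le3$, then $\cG$ is the Euclidean ball of radius $G$. We may then take $x$ to be the Euclidean projection of $y$ and $\nu=G(y-x)/\|y-x\|_2$, with $\nu=0$ if $y=x$.

For a box there is a direct construction. Let $x$ be $y$ clipped to the box. Obtain $\tilde g$ from $g=\nabla f_t(x)$ by zeroing each coordinate with $g_i(x_i-y_i)>0$. Then $\|\tilde g\|_2\le G$ and $\tilde g^\top(x-y)\le0$. In a zeroed coordinate, $g_i(x_i-w_i)\le0$ for all $w\in\cW$, so $g^\top(x-w)\le\tilde g^\top(x-w)$. Finally $\tilde g^\top(x-w)=g^\top(x-w')\le3/\alpha$, where $w'\in\cW$ agrees with $x$ in the zeroed coordinates and with $w$ elsewhere.
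\end{proof}

\subsection{The fast variant}

\begin{proof}[Proof of Proposition \ref{prop:fast}]
\textbf{The algorithm.} Keep $\gamma$, $\cA$ and $\varepsilon(\lambda)$ from the proof of Theorem~\ref{thm:main}. Let $L=d\Lambda$ and $K=\lceil\log_2n\rceil$. Let $J$ be the least integer with $H:=4^J\ge8L(K+1)$.

We use dyadic intervals as in \citet{dgs15}. For $0\le k\le K$ and each interval $I=\{a2^k+1,\dots,(a+1)2^k\}$ that meets $[n]$, run a fresh copy of $\cA(\lambda_k,\varepsilon(\lambda_k),J)$ on $I\cap[n]$, where now $\lambda_k=\gamma\sqrt{2^k/L}$. There are at most $4n$ copies, and $K+1$ of them run in each round. Each copy has $V\le L$. Taking $u_0=u_1$ in the copy's own time, \eqref{eq:static} gives $U_1\le L$ and $\Gamma\le L$.

We combine the copies as sleeping experts \citep{akcv16}. Let $x_t^I$ be the prediction of copy $I$, and give this copy the weight
\[
\exp\Big(\frac\alpha2\sum_{s\in I,\,s<t}\big(f_s(x_s)-f_s(x_s^I)\big)\Big).
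\]
The prediction $x_t$ is the weighted average over the running copies. By concavity of $e^{-\alpha f_t/2}$, the total weight of all copies never increases. So on every initial part of $I$ the regret to copy $I$ is at most $\frac2\alpha\log(4n)\le6L/\alpha$.

\textbf{One segment.} Fix the comparator and put $w_{n+1}=w_n$. Take a copy with index $k$ and number its rounds from $1$. Follow it until its last round, or until the first earlier round $T$ with $U_{T+1}>H$. In the second case we say that it is \emph{cut}. Call the rounds followed a \emph{segment}, and let $C_{\rm seg}$ be the sum of $\|w_{t+1}-w_t\|_1$ over these rounds.

The map $a\mapsto\min\{a^2,H\}$ is nondecreasing and $2^{J+1}$-Lipschitz on $[0,\infty)$. Lemma~\ref{lem:t0} therefore gives
\[
\min\{U_{t+1},H\}\le U_t^++2\|\Delta_{t+1}\|_1 .
\]
Within the segment $U_t\le H$. Telescoping gives $T_0\le L/2+\lambda_kC_{\rm seg}-\frac H2\mathbf 1\{\text{cut}\}$. Since \MNS{} does not use the horizon, \eqref{eq:anyJ} applies to the segment. With \eqref{eq:red} and the aggregation bound, it yields
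\begin{equation}\label{eq:seg}
\frac\alpha6\sum_{t\in\text{segment}}\big(f_t(x_t)-f_t(w_t)\big)\le4L+326\lambda_kC_{\rm seg}-\frac H2\mathbf 1\{\text{cut}\}.
\end{equation}

\textbf{Covering the horizon.} Fix $k^*\in\{0,\dots,K\}$. Partition $[n]$ into segments from left to right. At each starting round, follow the copy with the largest index $k\le k^*$ that begins there. At most $\lceil n2^{-k^*}\rceil$ segments have index $k^*$, and the first segment is one of them. An uncut segment of index $k$ is followed, if at all, by a segment of index at least $\min\{k+1,k^*\}$. So there are at most $K$ segments of index below $k^*$ for each cut.

Because $4LK\le H/2$, the negative terms in \eqref{eq:seg} pay for the terms $4L$ of these segments. Also $\lambda_k\le\lambda_{k^*}$, and the quantities $C_{\rm seg}$ add up to $C_n$. With $Y=nL2^{-k^*}$ and $X=(n\gamma^2C_n^2)^{1/3}$, we get
\[
\frac\alpha6R_n(w_{1:n})\le4L+4Y+326\,X^{3/2}Y^{-1/2}.
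\]
If $X>n$, use $R_n\le n/(2\alpha)$. Otherwise, note that the available values of $Y$ start at $nL\ge X$ and halve down to a value at most $L$. The smallest one with $Y\ge X$ satisfies $Y\le\max\{2X,L\}$. This gives $R_n=O((L+X)/\alpha)$, as claimed.

\textbf{Cost.} By the count in the proof of Lemma~\ref{lem:t2}, a copy has at most $d+\sum_{k<J}4^{k+1}L=O(L^2\log n)$ monitors. Apart from alarms, the $K+1$ running copies therefore cost $O(dL^2\log^2n)=O(d^3\Lambda^4)$ per round. By Remark~\ref{rem:cost}, copy $I$ raises $O(L+|I|)$ alarms. This makes $O(nL)$ alarms in all, each of cost $O(d^2)$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition \ref{prop:lb}]
Part (a) is a block construction of the usual kind; \citet{li26} use a related one for $p=q=2$. Part (b) follows the Bayesian approach to logarithmic lower bounds \citep[Theorem 11.9]{cbl06}.

\textbf{The losses.} Let $o_1,o_2,\dots$ cycle through the rows of a $d\times d$ orthogonal matrix. For $q\le2$ use the identity. For $q>2$ use the Hartley matrix, whose entries $d^{-1/2}(\cos\frac{2\pi jk}d+\sin\frac{2\pi jk}d)$ are at most $\sqrt{2/d}$ in absolute value. Put $\mu=d^{(1/2-1/q)_+}$ and $\xi_t=G\mu\,o_t/3$. Then $\|\xi_t\|_q\le G/2$, and the assumption on $s$ gives $4\alpha|\xi_t^\top w|\le1$ on $\cW$. For signs $\epsilon_t\in\{-1,1\}$, let
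\[
f_t(w)=\epsilon_t\xi_t^\top w+2\alpha(\xi_t^\top w)^2=\frac{(\epsilon_t+4\alpha\xi_t^\top w)^2-1}{8\alpha}.
\]
On $\cW$ the gradient is $\xi_t$ times a scalar of absolute value at most $2$. So $\|\nabla f_t\|_q\le G$. The second-order term of $f_t$ around $x$ is $2\alpha(\xi_t^\top(w-x))^2$, which gives A3. In both parts we draw the signs at random and bound the average regret. Some fixed realization then attains the bound.

\textbf{Part (a).} Let the signs be independent and uniform, so that any learner has $\E f_t(x_t)\ge0$. Put $M=\lfloor X/(2d)\rfloor\ge X/(4d)$. Then $Md\le n$, so $m:=\lfloor n/(Md)\rfloor\ge n/(2Md)$. Use $M$ blocks of $md$ rounds each. In any remaining rounds, let the loss be zero and keep the comparator fixed.

Within a block, $\sum_t\xi_t\xi_t^\top=\sigma^2I$ with $\sigma^2=mG^2\mu^2/9$. Let $Z=\sum_t\epsilon_t\xi_t$, summed over the block. Then $\E Z_i^2=\sigma^2$ and $\E Z_i^4\le3\sigma^4$, so H\"older's inequality gives $\E|Z_i|\ge\sigma/\sqrt3$. On this block take the comparator $-\zeta\operatorname{sign}(Z)$ with $\zeta=1/(8\alpha\sigma)$. Its expected loss on the block is at most
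\[
d\Big(-\frac{\zeta\sigma}{\sqrt3}+2\alpha\sigma^2\zeta^2\Big)=\frac d\alpha\Big(\frac1{32}-\frac1{8\sqrt3}\Big)\le-\frac d{25\alpha}.
\]
The expected regret is thus at least $Md/(25\alpha)\ge X/(100\alpha)$, which is the stated bound.

It remains to check that the comparator is admissible. We have $\zeta\le\sqrt{Md/n}/(\alpha G\mu)$. This is at most $B$, because $Md\le X\le ns^2$ and $\mu\ge1$. The $\ell_p$ path length is at most
\[
2M\zeta d^{1/p}\le\frac{2(Md)^{3/2}}{\alpha G\theta\sqrt n}=2P\Big(\frac{Md}X\Big)^{3/2}\le P .
\]

\textbf{Part (b).} Here $\xi_t=Ge_i/3$, with $i$ cycling through $[d]$. Draw $\vartheta_1,\dots,\vartheta_d$ independently from the density $s^{-1}\cos^2(\pi\vartheta/(2s))$ on $[-s,s]$, whose Fisher information is $\pi^2/s^2$. Given these, let the signs be independent, with mean $\vartheta_i$ in the rounds that use coordinate $i$. The constant comparator with coordinates $-3\vartheta_i/(4\alpha G)$ lies in $\cW$. The expected regret in a round that uses coordinate $i$ is $\E(\hat\vartheta-\vartheta_i)^2/(8\alpha)$, where $\hat\vartheta=-4\alpha\xi_t^\top x_t$.

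The van Trees inequality \citep{gl95} states that the Bayes mean squared error of any estimator is at least the reciprocal of the sum of the prior's Fisher information and the expected Fisher information of the data. One sign has Fisher information $1/(1-\vartheta_i^2)\le4/3$, and the signs of other coordinates are independent of $\vartheta_i$. With $m=\lfloor n/d\rfloor\ge n/(2d)$, and zero losses after round $md$, the expected regret is therefore at least
\[
\frac d{8\alpha}\sum_{k=0}^{m-1}\frac1{4k/3+\pi^2/s^2}\ge\frac{3d}{32\alpha}\log\Big(1+\frac{2ns^2}{3\pi^2d}\Big).
\]
For $ns^2\ge d$ this is at least an absolute constant times $\frac d\alpha\log(e+ns^2/d)$.
\end{proof}

\end{document}
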